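# A Short Proof of the Small Sufficient Partition Theorem for Two-stage Stochastic Linear Programs with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of van Ackooij, de Oliveira and Song on two-stage stochastic linear programs with finitely many scenarios and a fixed recourse matrix and cost. The theorem states that an optimal extreme point of the dual program yields a scenario partition that preserves the optimal value, and whose size is bounded independently of the number of scenarios. We replace the original count of active constraints by a classical perturbation argument, which also removes the nondegeneracy assumption. The size bound is shown to be attained whenever the second-stage dual feasible set is a polytope with at least two extreme points and the remaining data are chosen suitably.

**Keywords:** Stochastic programming; scenario aggregation; extreme points

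## 1 Introduction

This note deals with the exact aggregation of scenarios in two-stage stochastic linear programs. Let $N$ be a finite set of scenarios, let $A\in\mathbb{R}^{m_1\times n_1}$, and put $X:=\{x\in\mathbb{R}^{n_1}_+\mid Ax=b\}$. We consider

$$z:=\min_{x\in X}\; c^{\mathsf T}x+\sum_{i\in N}p_iQ(x;\xi_i),\qquad Q(x;\xi_i):=\min_{y\in\mathbb{R}^{n_2}_+}\{q^{\mathsf T}y\mid T_ix+Wy\ge h_i\},\tag{1}$$

viewed as one linear program with a copy of $y$ for each scenario. Scenario $i$ has probability $p_i>0$ and data $\xi_i=(h_i,T_i)\in\mathbb{R}^{m_2}\times\mathbb{R}^{m_2\times n_1}$. Since $W$ and $q$ do not depend on $i$, all second-stage problems have the same dual feasible set

$$D:=\{\lambda\in\mathbb{R}^{m_2}_+\mid W^{\mathsf T}\lambda\le q\}.$$

We write $E$ for the finite set of extreme points of $D$.

Aggregation is a classical source of bounds on $z$; see [3, 10]. In the adaptive methods of [4] and [6], clusters of scenarios are aggregated, and the clusters are refined until the bound is exact. Song and Luedtke [6] show that, for simple recourse, the number of clusters needed for an exact bound can be limited independently of $|N|$. Van Ackooij, de Oliveira and Song [9, Theorem 2.1] extend this to fixed recourse with nondegenerate $D$, obtaining at most $n_1-m_1+|E|$ clusters. Ramirez-Pico and Moreno [5, Corollary 3.5] allow general distributions and use one cluster per extreme point of $D$. Their conclusion is weaker: the aggregated objective is exact at a given optimal point, but it may take smaller values elsewhere.

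The proof in [9] is the only one known to us. It splits $D$ into a polytope and a recession cone, and then counts the constraints active at a dual extreme point, treating separately the linking constraints and two classes of scenarios. Nondegeneracy keeps this count under control, and exactness of the partition is quoted from [6].

The argument below does not look at active constraints. If too many scenarios have multipliers that can move both ways inside $D$, a linear dependence lets them move together without affecting the linking constraints, which is impossible at an extreme point. This device is not ours. It is the standard extreme-point argument for Carathéodory's theorem and the Shapley–Folkman lemma [7], developed systematically by Artstein [1]. We carry it out directly and invoke neither result.

This note makes two contributions.

- First, we prove the theorem of [9] from linear programming duality and the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution. Neither nondegeneracy nor relatively complete recourse is assumed.
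- Second, we show that the bound $n_1-m_1+|E|$ is attained by some instance whenever $D$ is a polytope with at least two extreme points.

Section 2 contains the complete proof. Section 3 gives the instances attaining the bound, and Section 4 concludes.

## 2 Partitions and dual solutions

Let $\mathcal P=\{P_1,\dots,P_L\}$ be a partition of $N$ into nonempty clusters. Give $P_j$ the weight $w_j:=\sum_{i\in P_j}p_i$ and the average data $\xi_j^{\mathtt{av}}=(h_j^{\mathtt{av}},T_j^{\mathtt{av}}):=\sum_{i\in P_j}(p_i/w_j)\,\xi_i$. The partition-based problem is

$$z_{\mathcal P}:=\min_{x\in X}\;c^{\mathsf T}x+\sum_{j=1}^Lw_jQ(x;\xi_j^{\mathtt{av}}),\tag{2}$$

and $\mathcal P$ is called *sufficient* if $z_{\mathcal P}=z$. For equal probabilities, (2) coincides with the formulation by cluster sums in [6, 9], because $Q(x;\cdot)$ is positively homogeneous.

We use strong duality in the following form [2, Chap. 4]: if one of two mutually dual linear programs has a finite optimal value, then both have optimal solutions and their values agree.

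### 2.1 Aggregation as a restriction of the dual

With multipliers $\pi$ for $Ax=b$ and $p_i\lambda_i$ for the constraints of scenario $i$, the dual of (1) is

$$\max_{\pi,\lambda}\quad b^{\mathsf T}\pi+\sum_{i\in N}p_ih_i^{\mathsf T}\lambda_i\tag{3a}$$

$$\text{s.t.}\quad A^{\mathsf T}\pi+\sum_{i\in N}p_iT_i^{\mathsf T}\lambda_i\le c,\tag{3b}$$

$$\pi\in\mathbb{R}^{m_1},\qquad\lambda_i\in D\quad\forall\, i\in N.\tag{3c}$$

The "if" part of the next lemma is the fact that [9] takes from [6, Proposition 2.3]. The converse is needed only in Section 3.

**Lemma 2.1** *Assume that $z$ is finite. A partition $\mathcal P$ is sufficient if and only if (3) has an optimal solution in which $\lambda_i$ is constant on each cluster of $\mathcal P$.*

*Proof.* Restrict (3) by setting $\lambda_i=\mu_j$ for all $i\in P_j$ and $j=1,\dots,L$. The sums in (3a) and (3b) become $\sum_jw_j(h_j^{\mathtt{av}})^{\mathsf T}\mu_j$ and $\sum_jw_j(T_j^{\mathtt{av}})^{\mathsf T}\mu_j$, so the restricted problem is exactly the dual of (2). By strong duality, $z_{\mathcal P}=z$ if and only if the restricted problem attains $z$, the optimal value of (3). □

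### 2.2 A small sufficient partition

Given a feasible point $(\pi^*,\lambda^*)$ of (3), define

$$K(v):=\{i\in N\mid\lambda_i^*=v\}\quad(v\in E),\qquad K_2:=\{i\in N\mid\lambda_i^*\notin E\}.$$

Let $\mathcal P^*$ be the partition formed by the nonempty sets $K(v)$ and the singletons $\{i\}$, $i\in K_2$.

**Theorem 2.1** *Let $(\pi^*,\lambda^*)$ be any optimal extreme point of (3). Then $\mathcal P^*$ is sufficient and $|K_2|\le n_1-m_1$. In particular, $|\mathcal P^*|\le n_1-m_1+|E|$.*

*Proof.* By strong duality $z$ is finite. Since $\lambda_i^*$ is constant on each cluster, $\mathcal P^*$ is sufficient by Lemma 2.1.

For each $i\in K_2$ the point $\lambda_i^*$ is not extreme in $D$, so there is $d_i\ne0$ with $\lambda_i^*\pm d_i\in D$. Suppose that $m_1+|K_2|>n_1$. Then the $n_1$ homogeneous equations

$$A^{\mathsf T}u+\sum_{i\in K_2}t_i\,p_iT_i^{\mathsf T}d_i=0\tag{4}$$

have a nonzero solution $(u,t)\in\mathbb{R}^{m_1}\times\mathbb{R}^{K_2}$, which we scale so that all $|t_i|\le1$. Put $\delta_i:=t_id_i$ for $i\in K_2$ and $\delta_i:=0$ otherwise, so that $(u,\delta)\neq0$. Both points $(\pi^*,\lambda^*)\pm(u,\delta)$ satisfy (3b) by (4), and (3c) by convexity of $D$. This contradicts the extremality of $(\pi^*,\lambda^*)$. □

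An optimal extreme point exists under the usual assumptions, which gives the following consequence.

**Corollary 2.1** *If $z$ is finite and $A$ has rank $m_1$, then (1) has a sufficient partition with at most $n_1-m_1+|E|$ clusters.*

*Proof.* A linear program with finite optimal value has an optimal extreme point if its feasible set contains no line [2, Chap. 2]. The direction $(u,\delta)$ of a line in the feasible set of (3) would have $\delta=0$, because $D\subset\mathbb{R}^{m_2}_+$. Then (3b) forces $A^{\mathsf T}u=0$, and so $u=0$. Hence there is no such line, and Theorem 2.1 applies. □

The rank condition can always be met by deleting redundant equations from $Ax=b$, with $m_1$ counting those that remain.

### 2.3 Relation to the original statement

Theorem 2.1 is [9, Theorem 2.1] without the assumption that exactly $m_2$ constraints are active at each extreme point of $D$. Two points of wording deserve comment.

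First, the statement in [9] speaks of an optimal solution, while the paragraph introducing it and its proof both take an optimal extreme point of the dual. Extremality cannot be omitted. If $z$ is finite, $D=[0,1]$ and all $h_i$ and $T_i$ vanish, then (3) has an optimal solution with every $\lambda_i=1/2$, for which $K_2=N$.

Second, [9] writes $X$ without the constraint $x\ge0$, although its dual has the inequality (3b). Our proofs cover both readings. If $x$ is free, then (3b) becomes an equation, and the arguments above apply word for word, since the perturbation leaves the left-hand side of (3b) unchanged.

## 3 Tightness of the bound

One might hope to do better than Theorem 2.1 by forming the clusters in some other way. The next result rules this out in general. It also shows that the $|E|$ clusters of [5], which give exactness at one optimal point, need not be enough for sufficiency.

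**Proposition 3.1** *Let $W$ and $q$ be such that $D$ is a polytope with $|E|\ge2$, and let $n_1\ge1$ and $0\le m_1\le n_1$. There is an instance of (1) with $\operatorname{rank}A=m_1$, finite optimal value and $n_1-m_1+|E|$ equally likely scenarios whose only sufficient partition is the partition into singletons.*

*Proof.* Put $r:=n_1-m_1$. Choose an edge $F$ of $D$ with direction $d\ne0$, and distinct points $a_1,\dots,a_r$ in its relative interior. Every nonempty face of a polytope is the set of maximizers of a linear function [8, Chap. 8]. Let $g$ be such a vector for $F$, and $g_v$ one for each $v\in E$.

Let $N$ be the disjoint union of $E$ and $\{1,\dots,r\}$, with common probability $p:=1/|N|$. Writing $e_k$ for the $k$-th unit vector of $\mathbb{R}^{n_1}$, set

$$A:=[\,0\;\;I_{m_1}],\qquad b:=0,\qquad c:=p\sum_{k=1}^r(d^{\mathsf T}a_k)\,e_k,$$

$$(h_v,T_v):=(g_v,0)\quad(v\in E),\qquad(h_k,T_k):=(g+d,\;d\,e_k^{\mathsf T})\quad(k=1,\dots,r).$$

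Constraint (3b) now says that $\pi\le0$ and $d^{\mathsf T}\lambda_k\le d^{\mathsf T}a_k$ for $k=1,\dots,r$. The objective (3a) is $p$ times

$$\sum_{v\in E}g_v^{\mathsf T}\lambda_v+\sum_{k=1}^rg^{\mathsf T}\lambda_k+\sum_{k=1}^rd^{\mathsf T}\lambda_k.$$

The feasible point $\pi=0$, $\lambda_v=v$, $\lambda_k=a_k$ maximizes all these terms simultaneously. Hence $z$ is finite, and every optimal solution maximizes each term. This forces $\lambda_v=v$, $\lambda_k\in F$ and $d^{\mathsf T}\lambda_k=d^{\mathsf T}a_k$, and the last two conditions give $\lambda_k=a_k$. The scenario multipliers are therefore pairwise distinct in every optimal solution, and the claim follows from Lemma 2.1. □

## 4 Conclusions

The small sufficient partition theorem rests on two observations. Aggregating scenarios amounts to equating their dual multipliers, and at a dual extreme point at most $n_1-m_1$ of these multipliers fail to be extreme in $D$. The second observation uses only the convexity of $D$, which explains why degeneracy and unboundedness play no role. Like the proof in [9], ours starts from an optimal dual solution of the full problem, so it does not bound the sizes of the intermediate partitions generated by an adaptive algorithm.
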